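# *k*-Splittable Delay Constrained Routing Problem: Exhaustive Search Is Nearly Optimal under ETH

Claude

*Autonomous unpublished manuscript*

The *k*-splittable delay constrained routing problem asks for at most $k$ paths that carry a demand with the smallest maximal end-to-end delay, each arc having Kleinrock's delay function. On a network with $m$ arcs, the model of Truffot, Duhamel, and Mahey has $km$ boolean variables, and enumerating them takes time $2^{O(km)}$. We show that, under the Exponential Time Hypothesis (ETH), no exact algorithm runs in time $2^{o(km/\log m)}$ when $k$ grows regularly with $m$, for instance as $m^\gamma$ with $0<\gamma\le 1$. Without a path limit, time $2^{o(m^2/\log m)}$ is excluded. Both bounds hold for one commodity on series-parallel networks with $O(m)$-bit capacities. We also show unconditionally that, for $2\le k\le m$, a mixed-integer convex formulation of the arc flows meeting a delay bound needs $\Omega(km)$ integer variables in the worst case.

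**Keywords:** end-to-end delay; *k*-splittable flow; exact algorithm; Exponential Time Hypothesis; mixed-integer convex formulation

## 1. INTRODUCTION

This article studies the cost of solving exactly the $k$-splittable delay constrained routing problem ($k$-DCRP) of Truffot, Duhamel, and Mahey [15]. A demand must be sent on at most $k$ paths, the delay of an arc grows with its load, and the delay of the slowest active path is to be minimized. The model of [15] has one boolean variable for each arc and each of the $k$ paths, and it is solved by branch-and-price. The reported running times rise steeply with $k$. They are much lower for the companion problem ($k$-MADP), which minimizes the average delay.

A network is described by only $m$ capacities. One may therefore hope that $km$ boolean variables are far too many, and that a better model or algorithm would bring the search down to $2^{O(m)}$ or $m^{O(m)}$ cases.

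The known hardness results leave this hope open. Baier et al. [1] introduced $k$-splittable flows and proved them NP-hard. With no limit on the number of paths, Ben-Ameur and Ouorou [4] proved multicommodity delay constrained routing NP-hard, and Correa et al. [6] did the same for one commodity with linear delays. Recently, Ben-Ameur et al. [3] obtained strong NP-hardness for Kleinrock's function with three commodities that share their origin and destination. The reductions in [3, 4, 6] start from partition problems and spend at least one arc per item, so they cannot exclude time $2^{O(m)}$. To our knowledge, no lower bound with an exponent superlinear in $m$ was known for these problems.

Our main contribution is to show that, for exact solution, the exponent $km$ is necessary up to a logarithmic factor, unless ETH fails. This holds whenever $k\le m$ grows regularly with $m$ (Theorem 2). The hardness comes from the delay constraints themselves: it persists when the path limit is removed, where the exponent lies between $m^2/\log m$ and $m^2$. The same construction shows, with no hypothesis, that a model which is convex apart from its integer variables and describes all feasible arc flows needs $\Omega(km)$ such variables in the worst case (Theorem 3). Finally, on the networks that we use, ($k$-MADP) can be decided in time $2^{O(k^2)}m^{O(k)}$. Under ETH, this gives a provable counterpart to the gap in running times observed in [15].

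Several tools are borrowed. Passing a formula through a switching network to make its structure uniform is a known technique [13], and routing arguments lose a logarithm in the exponent in the work of Marx [12] as well. Theorem 3 uses the midpoint lemma of Lubin et al. [11]. Quadratic exponents under ETH are known for list edge coloring [10], where the instance has quadratically many edges. Here a formula with about $m^2/\log m$ clauses has to fit in $m$ capacities.

Section 2 states the problem and the upper bound. Section 3 describes the reduction. Section 4 derives the lower bounds and compares the two objectives.

## 2. MATHEMATICAL FORMULATION

Let $G$ be a digraph with $m$ arcs and positive capacities $u_a$, and let $d$ be a demand from $s$ to $t$. A *routing* assigns a flow $f_p\ge0$ to each elementary $(s,t)$-path, so that $\sum_p f_p=d$ and $x_a=\sum_{p\ni a}f_p<u_a$ on each arc. The path $p$ is *active* if $f_p>0$. Let $r_a=u_a-x_a$ be the residual capacity. With unit packet size, the delay of $p$ is

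$$\theta_p=\sum_{a\in p}\frac1{r_a}.$$

The *maximal delay* of a routing is the largest delay of an active path. We use the decision version of ($k$-DCRP): given rational data and a bound $\theta_0$, is there a routing with at most $k$ active paths and maximal delay at most $\theta_0$? We write (DCRP) when the number of paths is free. In ($k$-MADP), the bound applies instead to the total delay

$$\psi=\sum_a \frac{x_a}{r_a}=\sum_p f_p\theta_p .$$

In the model of [15], the variable $y_a^h\in\{0,1\}$ indicates whether path number $h$ uses arc $a$, and paths may be repeated. Once these $km$ variables are fixed, the remaining constraints are convex. By Carathéodory's theorem, the arc flows of a routing can be obtained from at most $m$ of its active paths. We may thus assume $k\le m$, and (DCRP) is the case $k=m$.

Logarithms are in base 2. Exponential running times are stated up to a factor polynomial in the input length.

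**Proposition 1.** *($k$-DCRP) can be decided in time $2^{O(km)}$, and (DCRP) in time $2^{O(m^2)}$.*

See proof in Appendix A.

Our lower bounds use one family of series-parallel networks. A *branch* is a path of two arcs, and a *bundle* is a set of parallel branches. A *$(K,n)$-chain* is a series of $n+1$ bundles leading from $s$ to $t$. Bundle 0 has $K$ branches, indexed by $i=1,\dots,K$. Bundle $j=1,\dots,n$ has two branches, $(j,0)$ and $(j,1)$. The chain has $2K+4n$ arcs. Its paths are the pairs $(i,q)$ with $q\in\{0,1\}^n$, where $q_j$ names the branch used in bundle $j$.

A *formula* will be an instance of positive 1-in-3 satisfiability: $N$ triples of boolean variables, called clauses, each of which must contain exactly one true entry. ETH states that 3-SAT has no algorithm subexponential in the number of variables. By the sparsification lemma [7] and Schaefer's linear-size reduction [14], ETH implies that formulas cannot be decided in time $2^{o(N)}$.

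## 3. A REDUCTION FROM SATISFIABILITY TO *k*-DCRP

In a chain, $K$ paths that start with different branches form the rows of a $K\times n$ binary matrix. The delay of a path is roughly a weighted row sum, and the flow on a branch is a weighted column sum. This suggests the following *balanced margin problem* (BMP). Given an even $K\ge 2$ and integer vectors $w,\beta\in\mathbb Z^n$ and $v,\alpha\in\mathbb Z^K$, find $B\in\{0,1\}^{K\times n}$ such that

$$\sum_j B_{ij}w_j=\alpha_i\quad\forall i,\qquad \sum_i v_iB_{ij}=\beta_j\quad\text{and}\quad\sum_iB_{ij}=\frac K2\quad\forall j. \tag{1}$$

We first encode a formula in (BMP). We then build a chain in which every routing that meets the delay bound, however many paths it uses, determines a solution of (1).

### 3.1. Encoding a Formula in a Matrix

The difficulty is that all rows of (1) share the same coefficients, and so do all columns. We begin with a more flexible problem, in which equations can be switched off.

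A *partial system* has an unknown matrix $X\in\{0,1\}^{k_0\times n_0}$ and two given matrices $W\in\{0,\pm1\}^{n_0\times n_1}$ and $V\in\{0,\pm1\}^{k_1\times k_0}$. Each column of $W$ and each row of $V$ has at most three nonzero entries. Some entries of $XW$ and $VX$ are prescribed to be 0 or 1, and the others are free. The *height* of the system is $k_0+k_1$ and its *width* is $n_0+n_1$.

**Proposition 2.** *Let $h_1\ge1$, $h_2\ge2$ and $h=h_1+h_2$. A formula with $N\le 2^{h}/4$ clauses can be turned, in time polynomial in $2^h$, into an equivalent partial system of height at most $6\cdot2^{h_1}$ and width at most $21h\,2^{h_2}$.*

See proof in Appendix B.

**Proposition 3.** *A partial system can be turned in polynomial time into an equivalent instance of (BMP) in which $K$ is 36 times the height, $n$ is 36 times the width, and all numbers have $O(K+n)$ bits.*

See proof in Appendix C.

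### 3.2. The Network

Consider an instance of (BMP). If it has a solution, then

$$\sum_i\alpha_i=\frac K2\sum_jw_j\qquad\text{and}\qquad v\cdot\alpha=\beta\cdot w. \tag{2}$$

These conditions are easy to test, and we assume them from now on. Set

$$\Gamma=100\max\{K,3^n,\|w\|_1,\|v\|_1,\|\alpha\|_1,\|\beta\|_1\},\qquad \eta=\Gamma^{-4},\qquad L=\Gamma^7,\qquad \sigma=\Gamma^{-13}.$$

For $q\in\{0,1\}^n$, let $g(q)=\sum_j3^{j-1}q_j$. This function is injective and takes integer values in $[0,\Gamma/100]$.

The demand is $d=K+\sum_iv_i/\Gamma$, so $d\le\Gamma/50$. Each branch $e$ of the $(K,n)$-chain receives a *nominal flow* $\bar x_e$ and a *nominal delay* $\ell_e$. Each bundle receives a number $\mu$.

| Branch $e$ | $\bar x_e$ | $\ell_e$ | $\mu$ |
|---|---|---|---|
| $i$ | $1+v_i/\Gamma$ | $L-\eta\Gamma^2\alpha_i$ | $L+9L^2/16$ |
| $(j,1)$ | $K/2+\beta_j/\Gamma$ | $1+\eta(\Gamma^2w_j+3^{j-1})$ | $1+9K/32$ |
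| $(j,0)$ | $d-\bar x_{j,1}$ | $1$ | $1+9K/32$ |

The nominal flows are within 2% of $1$ in bundle 0, and of $K/2$ elsewhere. The nominal delays are within $10^{-4}$ of $L$ in bundle 0, and of $1$ elsewhere. Hence

$$Q_e=\frac{\mu-\ell_e}{\bar x_e\ell_e^2}$$

is within 3% of $9/16$, and lies in $[1/2,5/8]$. The two arcs $a$ of branch $e$ are given the capacities $u_a=\bar x_e+\bar r_a$, where

$$\frac1{\bar r_a}=\frac{\ell_e}{2}\left(1\pm\sqrt{2Q_e-1}\right),$$

with one sign for each arc. Writing $\bar x_a=\bar x_e$, we obtain

$$\sum_{a\in e}\frac1{\bar r_a}=\ell_e,\qquad \sum_{a\in e}\frac1{\bar r_a^2}=\frac{\mu-\ell_e}{\bar x_e},\qquad \sum_{a\in e}\frac{u_a}{\bar r_a^2}=\mu. \tag{3}$$

Thus branch $e$ has delay $\ell_e$ at its nominal flow, and all branches of a bundle then have the same marginal cost $\mu$ for $\psi$. Moreover, $\bar r_a\in[1/L,5/L]$ in bundle 0 and $\bar r_a\in[1,5]$ elsewhere. The capacities may be irrational; they are rounded in Section 3.5.

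By (2), we have $\sum_i\bar x_i\alpha_i=\sum_j\bar x_{j,1}w_j$. The average delay at the nominal flow is therefore

$$\bar\theta=\frac1d\sum_e\bar x_e\ell_e=L+n+\eta\bar g,\qquad\text{where}\quad \bar g=\sum_j3^{j-1}\frac{\bar x_{j,1}}d\in[0,\Gamma/100].$$

The nominal delay of path $(i,q)$ is $\bar\theta+\varepsilon(i,q)$, with

$$\varepsilon(i,q)=\eta\left(\Gamma^2(q\cdot w-\alpha_i)+g(q)-\bar g\right). \tag{4}$$

For given arc flows, let $\delta_i$ be the delay of branch $i$ minus $\ell_i$. Suppose that all flows outside bundle 0 are within $\gamma\le1/2$ of their nominal values. Since $\bar r_a\ge1$ there, each of these arc delays is within $2\gamma$ of its nominal value. Hence

$$\left|\theta_{(i,q)}-\bar\theta-\varepsilon(i,q)-\delta_i\right|\le4n\gamma. \tag{5}$$

**Property 1.** *Every routing satisfies $\sum_pf_p\theta_p=d\bar\theta+\sum_a\Delta_a$, where*

$$\Delta_a=\frac{u_a(x_a-\bar x_a)^2}{r_a\bar r_a^2}=u_ar_a\left(\frac1{r_a}-\frac1{\bar r_a}\right)^2\ge0.$$

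**Proof.** Since $\bar r_a-r_a=x_a-\bar x_a$, a direct computation gives

$$\frac{x_a}{r_a}=\frac{\bar x_a}{\bar r_a}+\frac{u_a}{\bar r_a^2}(x_a-\bar x_a)+\Delta_a .$$

Sum over all arcs. By (3), the linear terms of a bundle add up to $\mu\sum_e(x_e-\bar x_e)=\mu(d-d)=0$. ■

We will allow the maximal delay to exceed $\bar\theta$ by very little. Property 1 then forces almost all the demand onto paths of nearly equal delay. The term $g(q)$ in (4) gives different delays to different paths through the same first branch, so that the flow of this branch essentially cannot split. Bundle 0 is heavily loaded, and tiny changes of its flows can compensate for $g(q)$. They cannot compensate for the much larger term $\Gamma^2(q\cdot w-\alpha_i)$.

### 3.3. From a Matrix to a Routing

Let $E=\eta\Gamma/100$.

**Property 2.** *Let $|\varepsilon|\le E$. If branch $i$ carries the flow $\bar x_i+y$ with $y=-16\bar x_i\varepsilon/(9L^2)$, then $|\delta_i+\varepsilon|\le\sigma/2$.*

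**Proof.** On both arcs of the branch, $|y|\le2E/L^2\le\bar r_a/2$ and

$$\frac1{\bar r_a-y}=\frac1{\bar r_a}+\frac y{\bar r_a^2}+\frac{y^2}{\bar r_a^2(\bar r_a-y)}.$$

The two quadratic terms add up to at most $4y^2L^3\le16E^2/L\le\sigma/4$. By (3), the two linear terms add up to $-\varepsilon(\mu-\ell_i)/(\mu-L)$. This differs from $-\varepsilon$ by at most $L^{-2}\le\sigma/4$. ■

**Property 3.** *If $B$ solves (1), there is a routing with $K$ active paths and maximal delay at most $\bar\theta+\sigma$.*

**Proof.** Let $B_i$ be row $i$ of $B$, and let $\varepsilon_i=\varepsilon(i,B_i)$. By (1) and (4), $\varepsilon_i=\eta(g(B_i)-\bar g)$, so $|\varepsilon_i|\le E$. Sending $\bar x_i$ on each path $(i,B_i)$ produces exactly the nominal flows, whose average delay is $\bar\theta$. Hence $\sum_i\bar x_i\varepsilon_i=0$.

Now send $\bar x_i-16\bar x_i\varepsilon_i/(9L^2)$ on $(i,B_i)$. These amounts are positive and still add up to $d$. Outside bundle 0, the flows move by at most $\gamma=2KE/L^2\le\Gamma^{-16}$. By (5) and Property 2, each of the $K$ paths has delay at most $\bar\theta+\sigma/2+4n\gamma\le\bar\theta+\sigma$. ■

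We denote by $x^B$ the arc flows of this routing.

### 3.4. Recovering the Matrix

**Property 4.** *Suppose that a routing, with any number of active paths, has maximal delay at most $\bar\theta+2\sigma$. Then (1) has a solution $B$ such that*

$$\left|\delta_i/\eta+g(B_i)-\bar g\right|<1/4\qquad\forall i. \tag{6}$$

**Proof.** Property 1 gives

$$\sum_pf_p(\bar\theta+2\sigma-\theta_p)+\sum_a\Delta_a=2d\sigma\le\Gamma^{-12}/25, \tag{7}$$

and every term on the left is nonnegative. We draw three consequences.

First, $u_a\ge r_a$ and $\bar r_a\le5$ imply $\Delta_a\ge(x_a-\bar x_a)^2/25$. So $|x_a-\bar x_a|\le\Gamma^{-6}$ on every arc, and (5) holds with $4n\gamma\le\eta/16$.

Second, every arc of bundle 0 carries flow, so $1/r_a\le\bar\theta+2\sigma\le2L$. As $u_a\ge0.98$, we get $\Delta_a\ge(1/r_a-1/\bar r_a)^2/(3L)$. Therefore

$$|\delta_i|\le2\sqrt{3L\Gamma^{-12}/25}\le\eta\Gamma^{3/2}.$$

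Third, call an active path *tight* if its delay is at least $\bar\theta-\eta/8$. By (7), the other paths carry at most $\Gamma^{-8}$ in total. In particular, every branch $i$ lies on a tight path.

Let $(i,q)$ be tight. Its delay is within $\eta/8$ of $\bar\theta$, so (5) gives $|\delta_i+\varepsilon(i,q)|<\eta/4$. By (4),

$$\Gamma^2|q\cdot w-\alpha_i|\le\frac14+\Gamma^{3/2}+\frac\Gamma{100}<\Gamma^2 .$$

Hence $q\cdot w=\alpha_i$, and then $|\delta_i/\eta+g(q)-\bar g|<1/4$. This inequality determines the integer $g(q)$, and thus $q$. So branch $i$ lies on exactly one tight path $(i,B_i)$. The rows $B_i$ satisfy (6) and the row equations of (1).

For the column equations, count the flow on branch $(j,1)$. The three consequences above give

$$\Big|\sum_i\bar x_iB_{ij}-\bar x_{j,1}\Big|\le(K+1)\Gamma^{-6}+2\Gamma^{-8}<\frac1\Gamma .$$

Multiplied by $\Gamma$, the quantity inside the absolute value is the integer

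$$\Gamma\Big(\sum_iB_{ij}-\frac K2\Big)+\Big(\sum_iv_iB_{ij}-\beta_j\Big),$$

which must therefore be zero. The second bracket is at most $\Gamma/50$ in absolute value, so both brackets vanish. ■

### 3.5. Integral Capacities

Round every capacity up to a multiple of $\zeta=\Gamma^{-28}$. This takes polynomial time, since each capacity is a root of a quadratic equation with rational coefficients. Let $\theta_0=\bar\theta+\sigma$. Rounding up can only decrease the delays, so Property 3 remains true.

**Property 5.** *A routing of maximal delay at most $\theta_0$ for the rounded capacities has maximal delay at most $\bar\theta+2\sigma$ for the original ones.*

**Proof.** With the rounded capacities, each arc carrying flow has residual capacity at least $1/(2L)$. Undoing the rounding multiplies it by at least $1-2L\zeta$. The delay of an active path thus grows by at most $2L\cdot4L\zeta\le\sigma$. ■

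Finally, multiplying the capacities and the demand by $\Gamma^{28}$ makes them integers and divides all delays by $\Gamma^{28}$. We can now assemble the reduction.

**Theorem 1.** *Let $c=2^{28}$. Consider a formula with $N$ clauses, and integers $k,m$ with $c\le k\le m$ and $km\ge cN\log m$. In time polynomial in $m$, one can build a chain with at most $m$ arcs, integer capacities and demand, and a rational delay bound, all of $O(m)$ bits, such that:*

1. *if the formula is satisfiable, some routing with at most $k$ active paths meets the bound;*
2. *otherwise no routing meets the bound, whatever its number of active paths.*

**Proof.** Take $h_1=\lfloor\log k\rfloor-10$ and $h_2=\lfloor\log(m/\log m)\rfloor-14$. Then $h\le2\log m$ and $2^h\ge km/(2^{26}\log m)\ge4N$. Propositions 2 and 3 yield an equivalent instance of (BMP) with

$$K\le216\cdot2^{h_1}\le k/4,\qquad n\le756\,h\,2^{h_2}\le m/8 .$$

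If (2) fails, output a fixed chain with the delay bound 0. Otherwise output the chain above, with its capacities rounded and its data scaled. It has $2K+4n\le m$ arcs, and $\log\Gamma=O(m)$. The first claim follows from Property 3, and the second from Properties 5 and 4. ■

## 4. COMPLEXITY RESULTS

We first compare Theorem 1 with the enumeration of Proposition 1.

**Theorem 2.** *Assume ETH. Let $k=k(m)\le m$ be a polynomial-time computable integer function that tends to infinity and satisfies $k(m+1)\le2k(m)$ for large $m$. Then ($k$-DCRP) on networks with at most $m$ arcs cannot be decided in time $2^{o(km/\log m)}$. Likewise, (DCRP) cannot be decided in time $2^{o(m^2/\log m)}$. Both statements hold for chains with $O(m)$-bit data.*

**Proof.** Fix $m_0\ge2$ from which on $k(m)\ge c$ and $k(m+1)\le2k(m)$. Given a formula with $N$ clauses, let $m\ge m_0$ be the least integer with $k(m)m\ge cN\log m$. Then $m=O(N\log N)$. For large $N$ we have $m>m_0$, and minimality gives

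$$k(m)\,m\le4k(m-1)(m-1)<4cN\log m .$$

By Theorem 1, an algorithm with the stated running time would decide the formula in time $2^{o(N)}$. For (DCRP), take $k(m)=m$. ■

We turn to the size of the model. For a given instance, let $F_k$ be the set of arc flow vectors of the routings that have at most $k$ active paths and meet the delay bound. A *mixed-integer convex formulation* of $F_k$ with $\nu$ integer variables expresses it as the projection on $x$ of a set of one of two kinds:

- the points $(x,\xi,z)$ of a convex set for which $z\in\mathbb Z^\nu$, as in [11];
- a set of points $(x,\xi,z)$ with $z\in\{0,1\}^\nu$ that is convex for each fixed $z$.

There is no limit on the number of constraints or of continuous variables $\xi$. On an acyclic network, the model of [15] is of the second kind, with $\nu=km$.

**Theorem 3.** *For every even $K\ge2$ and every $n\ge1$, there is an instance on the $(K,n)$-chain such that, for all $k\ge K$, every mixed-integer convex formulation of $F_k$ has at least $n\log\binom K{K/2}$ integer variables.*

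**Proof.** Use the construction of Section 3 with $w,v,\alpha,\beta$ all zero, the rounded capacities, and the bound $\theta_0$. The solutions of (1) are the $\binom K{K/2}^n$ matrices with $K/2$ ones in each column. Each gives a point $x^B\in F_k$.

Suppose that the midpoint of $x^B$ and $x^{B'}$ lies in $F_k$. Evaluate its delays with the original capacities. The flow of branch $i$ at the midpoint has the form required by Property 2, with

$$\varepsilon=\eta\left(\frac{g(B_i)+g(B'_i)}2-\bar g\right),$$

so $|\delta_i+\varepsilon|\le\sigma/2$. On the other hand, Properties 5 and 4 give a matrix $B''$ satisfying (6). Together, these bounds imply

$$\left|2g(B''_i)-g(B_i)-g(B'_i)\right|<\frac12+\frac\sigma\eta<1.$$

Thus $2g(B''_i)=g(B_i)+g(B'_i)$. There are no carries in base 3, so $2B''_{ij}=B_{ij}+B'_{ij}$ for all $i,j$. This forces $B=B'$.

We conclude as in the midpoint lemma [11]. Lift each $x^B$ to a feasible point of the formulation. If two lifts have integer parts congruent modulo 2, their midpoint is feasible, in either kind of formulation. Hence different matrices give different classes modulo 2, and $2^\nu\ge\binom K{K/2}^n$. ■

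For $2\le k\le m$ and $m\ge8$, let $K$ be the largest even integer not exceeding $\min\{k,m/4\}$, and let $n=\lfloor(m-2K)/4\rfloor$. The chain has at most $m$ arcs, and the bound is $\Omega(km)$. When $k\to\infty$ and $k=o(m)$, it is $(1/4-o(1))km$. In this range, the number of boolean variables in [15] is asymptotically within a factor 4 of the best possible.

The average delay behaves differently on the same networks. Once the path flows are fixed, each bundle can be optimized separately. Choosing the flow values before the paths is the approach of Koch et al. [9] and Kloster et al. [8] for problems without delays.

**Proposition 4.** *On chains, ($k$-MADP) can be decided in time $2^{O(k^2)}m^{O(k)}$.*

See proof in Appendix A.

For example, take $k=\lceil\log^2m\rceil$. On chains, ($k$-MADP) is then decided in time $2^{O(\log^4m)}$, whereas under ETH ($k$-DCRP) cannot be decided in time $2^{o(m\log m)}$.

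## 5. CONCLUSION

We have shown that a routing on $k$ paths and $m$ arcs can encode on the order of $km$ binary decisions, and that the capacities can impose an arbitrary formula of size about $km/\log m$ on them. Under ETH, no branching rule, relaxation or warm start can therefore improve the worst-case exponent of exhaustive search by more than a logarithmic factor. Unconditionally, the number of boolean variables in the model of [15] has the right order among formulations that keep all feasible arc flows.

These results concern exact solution. The instances have capacities with a number of bits linear in $m$, and they require exponentially high precision. They say nothing about approximation within a fixed factor, and they do not contradict the good quality of average-delay solutions reported in [15]. We do not know whether the factor $\log m$ in Theorem 2 can be removed.

## APPENDIX A. PROOFS OF PROPOSITIONS 1 AND 4

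We use the following result [2]. Given $\nu$ integer polynomials of degree at most $D$ in $k$ variables, the sign vectors that they take on $\mathbb R^k$ can be listed in time $(\nu D)^{O(k)}$, times a polynomial in the length of the coefficients.

Fix $k\le m$ paths, with repetitions allowed, and let $f_1,\dots,f_k$ be their flows. The demand, nonnegativity and capacity constraints are linear in $f$. After the positive denominators are cleared, a bound on a path delay or on $\psi$ is a polynomial inequality of degree at most $m$. So either problem can be decided for these paths in time $m^{O(k)}$. There are at most $2^{km}$ choices of paths, which proves Proposition 1.

For Proposition 4, consider a bundle $j\ge1$ of a chain. The only decision there is the set $S\subseteq\{1,\dots,k\}$ of paths that use branch $(j,1)$. The signs of $O(4^k)$ polynomials in $f$, of bounded degree, determine which sets $S$ respect the capacities and which of these contributes least to $\psi$.

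List the sign vectors of all these polynomials, for all $j$ together. This takes time $(n4^k)^{O(k)}$ and produces a list of choices for bundles $1,\dots,n$. The list contains an optimal choice for every $f$ that can be routed. Combine each entry with the $K^k\le m^k$ choices for bundle 0, and test the resulting paths as above. ■

## APPENDIX B. PROOF OF PROPOSITION 2

An *address* is a pair $\omega=(i,j)$ of binary words of lengths $h_1$ and $h_2$. Group the addresses by fours, two addresses being in the same group if they differ only in the last two bits of $j$. Give each clause its own group, and give its three entries the addresses ending in $00$, $01$ and $10$.

Let $\pi$ be a permutation of the addresses that cycles through the occurrences of each variable and fixes the unused addresses. The formula is satisfiable if and only if there is a binary function $z$ on the addresses such that $z\circ\pi=z$ and the three values of each clause sum to 1.

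**Factoring $\pi$.** Call two words *adjacent* if they are equal, differ only in the first bit, or differ by a cyclic shift of one place. Each word has at most four adjacent words. A *vertical move* is a permutation of the addresses that sends each $(i,j)$ to some $(i',j)$ with $i'$ adjacent to $i$. A *horizontal move* does the same with $j$.

By the theorem of Beneš [5, 16], any permutation $\pi$ of $\{0,1\}^h$ is a product $b_{2h-1}\cdots b_1$ of permutations such that $b_l$ changes no bit other than bit number $c_l=\min\{l,2h-l\}$. The factors can be computed in time polynomial in $2^h$.

Let $\rho_l$ shift $i$ cyclically to the left by $\min\{c_l,h_1\}-1$ places, and $j$ by $\max\{c_l-h_1-1,0\}$ places. This brings bit $c_l$ to the front of its word, so $\rho_lb_l\rho_l^{-1}$ is a move. Each $\rho_{l+1}\rho_l^{-1}$ is also a move, and $\rho_1$ and $\rho_{2h-1}$ are the identity. Hence $\pi$ is a product of at most $T=4h$ moves. After inserting identities, we can write

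$$\pi=\pi_{2T}\cdots\pi_1,$$

where $\pi_l$ is vertical for odd $l$ and horizontal for even $l$.

**The system.** The rows of $X$ are the pairs $(i,e)$ with $e\in\{0,1\}$. Its columns are the pairs $(j,\tau)$ with $\tau\in\mathbb Z/T\mathbb Z$. For $0\le l\le2T$, let $X_l(i,j)$ be the entry in row $(i,\lceil l/2\rceil\bmod2)$ and column $(j,\lfloor l/2\rfloor)$. Since $T$ is even, the layers $X_0,\dots,X_{2T-1}$ partition $X$, and $X_{2T}=X_0$.

Prescribe

$$X_l(\pi_l(\omega))-X_{l-1}(\omega)=0\qquad\text{for all }\omega\text{ and }l=1,\dots,2T,$$

and prescribe that the three entries of $X_0$ belonging to each clause sum to 1. The first equations determine all layers from $X_0$, and they are consistent exactly when $X_0\circ\pi=X_0$. The system is therefore equivalent to the formula.

For odd $l$, the two entries of an equation lie in one column, in rows $(i,0)$ and $(i',1)$ with $i,i'$ adjacent. Let $V$ have one row computing the difference for each such pair. This gives $k_1\le4\cdot2^{h_1}$.

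For even $l$, the two entries lie in one row, in columns $(j,\tau)$ and $(j',\tau+1)$ with $j,j'$ adjacent. Let $W$ have one column for each such pair. The three entries of a clause also lie in one row, and $2^{h_2-2}$ more columns of $W$ cover all clauses. This gives $n_1\le(4T+1)2^{h_2}$.

Every equation now prescribes one entry of $VX$ or $XW$. Since $k_0=2\cdot2^{h_1}$ and $n_0=T2^{h_2}$, the bounds on the height and width follow. ■

## APPENDIX C. PROOF OF PROPOSITION 3

**Slack variables.** Let $D$ have the size of $XW$, with the prescribed value where there is one and $-3$ elsewhere. Define $D'$ in the same way for $VX$. Let $D''$ have the size of $VXW$, with all entries equal to $-9$. For a solution $X$, put

$$Z=\begin{pmatrix}X&XW-D\\ VX-D'&VXW-D''\end{pmatrix}.$$

Then

$$Z\begin{pmatrix}W\\-I\end{pmatrix}=\begin{pmatrix}D\\D''-D'W\end{pmatrix},\qquad \begin{pmatrix}V&-I\end{pmatrix}Z=\begin{pmatrix}D'&D''-VD\end{pmatrix}. \tag{8}$$

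The right-hand sides do not depend on $X$, and their entries are at most 18 in absolute value. Moreover $0\le Z\le U$, where $U$ is 1 on the upper left block, 0 at the prescribed positions of the two off-diagonal blocks, and 18 elsewhere.

**Binary entries.** For an integer $0\le z\le18$, let $C(z)$ be the $18\times18$ binary matrix with a one in position $(a,b)$ when $(b-a)\bmod18<z$. All its row and column sums equal $z$, it increases with $z$, and $C(1)=I$. Let $M$ be obtained from $U$ by replacing each entry $z$ with $C(z)$.

In the first equation of (8), repeat 18 times each row of the coefficient matrix and of the right-hand side; call the results $W_1$ and $P$. In the second equation, do the same with the columns; call the results $V_1$ and $P'$. Consider the following system in a binary matrix $Y$:

$$Y\le M,\qquad YW_1=P,\qquad V_1Y=P'. \tag{9}$$

If $X$ solves the partial system, replacing each entry $z$ of $Z$ with $C(z)$ solves (9).

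Conversely, let $Y$ solve (9). Define $X_{ij}$ as the upper left entry of the $18\times18$ block of $Y$ in the position of $X_{ij}$. This block is diagonal, so its first row and its first column both sum to $X_{ij}$. If $(XW)_{il}$ is prescribed, the corresponding slack block is zero. Equation $l$ on the first row of block row $i$ then reads $(XW)_{il}=D_{il}$. The same argument applies to $VX$. So (9) is equivalent to the partial system.

**Removing the upper bound.** Double the number of columns. The new binary unknown $Y'=(Y_1\ \ Y_2)$ must satisfy

$$Y_1+Y_2=M,\qquad Y_1W_1=P,\qquad V_1Y'=(P'\ \ \ V_1M-P').$$

Its solutions are exactly the matrices $(Y\ \ M-Y)$ with $Y$ solving (9). The first two equations have the form $Y'W_2=P_2$, and we write the third as $V_1Y'=P_2'$.

**Balancing.** Double the number of rows, and let $J$ be the all-ones matrix of the size of $Y'$. The new unknown $B$ must have $K/2$ ones in each column and satisfy

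$$BW_2=\begin{pmatrix}P_2\\JW_2-P_2\end{pmatrix},\qquad\begin{pmatrix}V_1&0\end{pmatrix}B=P_2'. \tag{10}$$

A solution $Y'$ gives a solution $B$ by placing $J-Y'$ below it. Conversely, the upper half of a solution $B$ is a solution $Y'$. The dimensions $K$ and $n$ of $B$ are as claimed.

**Merging the equations.** In each scalar equation of (10), the absolute values of the coefficients sum to at most 72, and the right-hand side is at most 90 in absolute value. So for binary $B$, the two sides differ by less than 200.

Multiply the first matrix equation on the right by $(1,200,200^2,\dots)^{T}$, and the second on the left by $(1,200,200^2,\dots)$. We obtain $Bw=\alpha$ and $v^TB=\beta^T$ with integer vectors. No information is lost, because a sum $\sum_l200^le_l$ with integers $|e_l|<200$ vanishes only if all the $e_l$ do. Since $W_2$ has at most $n$ columns and $V_1$ has at most $K$ rows, all numbers have $O(K+n)$ bits. ■

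## REFERENCES

[1] G. Baier, E. Köhler, and M. Skutella, The k-splittable flow problem, *Algorithmica* 42 (2005), 231–248.

[2] S. Basu, R. Pollack, and M.-F. Roy, On the combinatorial and algebraic complexity of quantifier elimination, *J ACM* 43 (1996), 1002–1045.

[3] W. Ben-Ameur, G. Beraud-Sudreau, H. Kerivin, and S. Martin, On the delay-constrained maximum concurrent flow problem, arXiv:2609.05068, 2026.

[4] W. Ben-Ameur and A. Ouorou, Mathematical models of the delay constrained routing problem, *Algorithmic Oper Res* 1 (2006), 94–103.

[5] V.E. Beneš, Permutation groups, complexes, and rearrangeable connecting networks, *Bell Syst Tech J* 43 (1964), 1619–1640.

[6] J.R. Correa, A.S. Schulz, and N.E. Stier-Moses, Fast, fair, and efficient flows in networks, *Oper Res* 55 (2007), 215–225.

[7] R. Impagliazzo, R. Paturi, and F. Zane, Which problems have strongly exponential complexity?, *J Comput Syst Sci* 63 (2001), 512–530.

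[8] K. Kloster, P. Kuinke, M.P. O'Brien, F. Reidl, F. Sánchez Villaamil, B.D. Sullivan, and A. van der Poel, A practical FPT algorithm for flow decomposition and transcript assembly, *Proceedings of ALENEX*, 2018, pp. 75–86.

[9] R. Koch, M. Skutella, and I. Spenke, Maximum k-splittable s,t-flows, *Theory Comput Syst* 43 (2008), 56–66.

[10] Ł. Kowalik and A. Socała, Tight lower bounds for list edge coloring, arXiv:1804.02537, 2018.

[11] M. Lubin, I. Zadik, and J.P. Vielma, Regularity in mixed-integer convex representability, arXiv:1706.05135, 2017.

[12] D. Marx, Can you beat treewidth?, *Theory Comput* 6 (2010), 85–112.

[13] A. Polishchuk and D.A. Spielman, Nearly-linear size holographic proofs, *Proceedings of STOC*, 1994, pp. 194–203.

[14] T.J. Schaefer, The complexity of satisfiability problems, *Proceedings of STOC*, 1978, pp. 216–226.

[15] J. Truffot, C. Duhamel, and P. Mahey, k-Splittable delay constrained routing problem: A branch-and-price approach, *Networks* 55 (2010), 33–45.

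[16] A. Waksman, A permutation network, *J ACM* 15 (1968), 159–163.
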